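# Gaussian Semidefinite Programs of Sublinear Rank: Limiting Optimal Value and an Asymptotically Optimal Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear cost over the positive semidefinite $n\times n$ matrices of unit trace and rank at most $r$, subject to $m$ linear equations with a deterministic right-hand side. The cost and constraint matrices are independent draws from the Gaussian orthogonal ensemble. For $r=o(n)$ and $m/(nr)\to\alpha\in(0,1)$ we find the feasibility threshold and the limiting optimal value in closed form. Both depend on the dimensions only through $\alpha$. Strictly below the threshold, with high probability, a randomized method with polynomial cost in real arithmetic converges to an exactly feasible matrix whose cost is within any fixed tolerance of the global minimum. Moreover, every nearly optimal matrix is close to a multiple of a rank $r$ projector. We deduce the limiting gap to the semidefinite relaxation and, for $n\ll m\ll n^2$, the least rank of a feasible matrix up to a factor $1+o(1)$.

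**Key Words.** Semidefinite programming, Rank constraints, Quadratic equality constraints, Random matrices, Spin glasses.

**AMS Classification.** 90C22, 90C26, 60B20, 82B44.

## 1. Introduction

Minimizing a quadratic cost subject to quadratic equations is a basic NP-hard problem. The usual remedy is to replace $xx^T$ by a positive semidefinite matrix $X$. Orsi et al. (1999) arranged this relaxation as a chain of problems indexed by the rank of $X$, with the quadratic problem at one end and a semidefinite program at the other. Their simulations suggested that the two ends have similar optimal costs, and they left open whether their descent methods reach the global minimum. Two general questions lie behind this work. How much does a rank constraint cost? Can the rank-constrained optimum be reached efficiently?

A rank of about $\sqrt{2m}$ costs nothing (Barvinok, 1995; Pataki, 1998), a fact exploited by Burer and Monteiro (2003). For diagonal constraints, smaller ranks lose $O(1/r)$ (Mei et al., 2017), and sharp results for random costs have recently appeared (arXiv:2612.48601). For certain random quadratic programs the relaxation is exact (Burer and Ye, 2020; Wang and Kılınç-Karzan, 2020). The work closest to ours treats rank one with proportionally many Gaussian equations. Urbani (2023) predicted the feasibility threshold by the replica method. Montanari and Subag (2023) proved non-matching bounds on it and determined when Hessian descent finds approximate solutions.

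In this paper we answer both questions for Gaussian data at every rank $r=o(n)$, when $m/(nr)\to\alpha\in(0,1)$. With unit trace and zero right-hand sides, the optimal cost converges to $-\rho(\alpha)$, where

$$\rho(\alpha)=2\exp\left(-\int_0^1\frac{3\alpha k(1-k)}{2-3\alpha k^2+\alpha k^3}\,dk\right).\tag{1.1}$$

The relaxation gives $-2$. A descent method attains $-\rho(\alpha)$ to any fixed accuracy.

The case $r=1$ is included, but the point of the paper is the passage to matrices. When $r$ grows, the number of equations is superlinear in $n$, the overlap of two factors is a matrix of growing size, and the spectrum of $X$ is a further unknown. We use a bound that involves only a scalar overlap, together with an inequality (Lemma 3.3) that handles all spectra at once.

The bound adapts the interpolation of Guerra (2003), with constraints added at Poisson times as in Franz and Leone (2003). It relies on the structure theory in Panchenko (2013) and on the convexity of the functional of Crisanti and Sommers (1992), see Talagrand (2006). An exact formula for the related spherical perceptron, whose constraints involve linear forms, is given in OpenAI (2026). The first stage of our algorithm is a matrix version of Hessian descent (Subag, 2021; Montanari and Subag, 2023). Reductions from growing rank to rank one are known for spherical integrals (Husson and Ko, 2022) and, at slowly growing rank, for Bayesian matrix estimation (Barbier et al., 2024).

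Section 2 states the problem and the results. Section 3 solves the differential equations behind (1.1). Sections 4 and 5 show that no matrix does better than (1.1), and Section 6 presents the algorithm. Section 7 deduces the main results, and Section 8 records what remains open.

## 2. Problem Formulation

In this section the random problem is defined and the results are stated. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. Put $N=nr$ and

$$\mathcal D_r=\{X\in\mathbb R^{n\times n}\mid X=X^T\ge0,\ \operatorname{tr}X=1,\ \operatorname{rank}X\le r\},$$

$$\mathcal A(X)=(\operatorname{tr}(A_iX))_{i=1}^m,\qquad A(\omega)=\sum_{i=1}^m\omega_iA_i .$$

**Problem 2.1.** Given symmetric $A_0,\dots,A_m$ and $c\in\mathbb R^m$,

$$\text{minimize }\operatorname{tr}(A_0X)\qquad\text{subject to}\quad X\in\mathcal D_r,\quad \mathcal A(X)=c .$$

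This is Problem 2.5 of Orsi et al. (1999), with the identity as one constraint matrix and with lower ranks admitted. For $r=1$ it asks for the minimum of $x^TA_0x$ subject to $x^Tx=1$ and $x^TA_ix=c_i$.

**Assumption 2.2.**

(i) The $A_i$ are independent. Their entries on and above the diagonal are independent centred Gaussians, of variance $1/n$ off the diagonal and $2/n$ on it.

(ii) As $n\to\infty$, $r/n\to0$ and $m/(nr)\to\alpha\in(0,1)$.

(iii) The vector $c$ is deterministic and $|c|\to\gamma<\infty$.

We write $\rho=\rho(\alpha)$, and "w.h.p." means with probability tending to one. Computation is in real arithmetic, with Gaussian sampling and symmetric eigendecomposition counted as operations of polynomial cost.

**Theorem 2.3.** *Let Assumption 2.2 hold. If $\gamma>\rho$, then Problem 2.1 is infeasible w.h.p. If $\gamma<\rho$, put $v_*=-\sqrt{\rho^2-\gamma^2}$. Then:*

(i) *The optimal value converges in probability to $v_*$.*

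(ii) *For each $\varepsilon>0$ there is a randomized algorithm whose iterates converge w.h.p. to a feasible matrix of cost at most $v_*+\varepsilon$. Each iteration has polynomial expected cost, and convergence is linear with constants independent of $n$.*

(iii) *For each $\eta>0$ there is $\varepsilon>0$ such that, w.h.p., every feasible $X$ of cost at most $v_*+\varepsilon$ satisfies $\|rX-\Pi\|_F^2\le\eta r$ for some orthogonal projector $\Pi$ of rank $r$.*

The function $\rho$ is continuous and strictly decreasing, with $\rho(\alpha)=2-\alpha/2+O(\alpha^2)$ and $\rho(1^-)\approx1.17$. The value $\rho(1/4)\approx1.87$ agrees with the numerical prediction of Urbani (2023) for $r=1$.

**Corollary 2.4.** *Under Assumption 2.2 with $\gamma<2$, the value of Problem 2.1 without its rank constraint converges in probability to $-\sqrt{4-\gamma^2}$. For $\gamma<\rho$ the relaxation gap therefore tends to $\sqrt{4-\gamma^2}-\sqrt{\rho^2-\gamma^2}$.*

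**Corollary 2.5.** *Let Assumption 2.2(i) and (iii) hold with $\gamma<2$, and let $m/n\to\infty$ and $m/n^2\to0$. Put $\alpha_*=\sup\{\alpha\in(0,1)\mid\rho(\alpha)>\gamma\}$. The least rank $r_{\min}$ of a matrix $X\in\mathcal D_n$ with $\mathcal A(X)=c$ satisfies*

$$nr_{\min}/m\to1/\alpha_*\quad\text{in probability}.$$

*For each fixed $\varepsilon>0$, the algorithm of Section 6 converges w.h.p. to such a matrix of rank at most $(1+\varepsilon)r_{\min}$.*

**Remark 2.6.** The set $\mathcal D_r$ has dimension $nr-r(r-1)/2-1$, and each $X\in\mathcal D_r$ imposes $m$ independent linear conditions on the data. The problem is thus almost surely infeasible when $m$ exceeds this dimension. This happens for $\alpha>1$. It also happens for some $\alpha<1$ if $r/n$ has a positive limit, so the condition $r=o(n)$ cannot be dropped.

## 3. The Limiting Dynamics

In this section we construct the functions that govern both the algorithm and the matching bound.

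**Lemma 3.1.** *There are smooth positive functions $g,D,s$ on $[0,1]$ with*

$$D'=tg',\qquad s'=\frac{\alpha t}{D^2},\qquad \frac1{g^2}=s+\frac{\alpha t^2}{D^2},\tag{3.1}$$

*$g(0)=s(0)=1$, $D(0)=\rho/2$ and $g(1)=D(1)=L:=2(1-\alpha)/\rho$. The function $\zeta_*=-g'$ is non-negative and increasing, and $D>tg$ for $t<1$. With $\kappa=\alpha\int_0^1t\,dt/D$,*

$$\int_0^1\frac{dt}{g}=\frac\rho2+\kappa,\qquad\int_0^1\frac{g-L}{g^2}\,dt=\kappa.\tag{3.2}$$

*Proof.* Let $P(k)=2-3\alpha k^2+\alpha k^3$, which is at least $2(1-\alpha)$ on $[0,1]$. As functions of $k\in[0,1]$, define

$$g=\exp\Big(-\int_0^k\frac{3\alpha x}{P(x)}dx\Big),\quad D=\frac\rho2\exp\Big(-\int_0^k\frac{3\alpha x^2}{P(x)}dx\Big),\quad t=\frac{kD}g,\quad s=\frac{1-\alpha k^2}{g^2}.$$

By (1.1), $D=g$ at $k=1$. Differentiation gives

$$\frac{dt}{dk}=\frac{2D(1-\alpha k^3)}{gP},\qquad\frac{dD}{dk}=t\frac{dg}{dk},\qquad\frac{ds}{dk}=\frac{2\alpha k(1-\alpha k^3)}{g^2P}.$$

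Thus $k\mapsto t$ is a diffeomorphism of $[0,1]$ and (3.1) holds. Comparing logarithmic derivatives shows that $g^2/D=P/\rho$. This gives the value of $g(1)$, and also

$$\zeta_*=\frac{3\alpha}{2\rho}\,\frac{kP(k)}{1-\alpha k^3}.$$

The derivative of this expression has the sign of

$$2-9\alpha k^2+8\alpha k^3-\alpha^2k^6\ \ge\ 2(1-\alpha)+\alpha(1-k)^3(2+6k+3k^2+k^3)>0 .$$

Finally, $g^{-2}=(ts)'$. Two integrations by parts give

$$\int_0^1 \frac{dt}g=Ls(1)-\int_0^1D's\,dt=D(0)+\int_0^1Ds'\,dt=\frac\rho2+\kappa .$$

Since $L\int_0^1g^{-2}dt=Ls(1)=(1-\alpha)/L=\rho/2$, the second identity in (3.2) follows. □

The rate of descent of the algorithm will be described by

$$\Lambda(t,e)=\inf_{u>0}\Big(\frac1u+eu-\frac{2\alpha t}{1+2tu}\Big),\qquad t,e\ge0.\tag{3.3}$$

This function is non-negative, upper semicontinuous and non-decreasing in $e$. It satisfies $\Lambda(at,a^2e)=a\Lambda(t,e)$ for $a>0$.

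**Lemma 3.2.** *The function $e_*=4(D-tg)^2s$ satisfies $e_*(0)=\rho^2$, $e_*(1)=0$ and $e_*'=-2\Lambda(t,e_*)$ on $[0,1)$.*

*Proof.* Put $\chi=D-tg$, so that $\chi'=-g$. The derivative in $u$ of the expression in (3.3), multiplied by $u^2$, is

$$-1+eu^2+\alpha\Big(\frac{2tu}{1+2tu}\Big)^2.$$

For $e=e_*$ this is increasing in $u$, and by (3.1) it vanishes at $u=g/(2\chi)$. Substituting this minimizer and using (3.1) again gives $\Lambda(t,e_*)=4\chi gs-2\chi^2s'=-e_*'/2$. □

Now let $\lambda_1,\dots,\lambda_r$ be positive with sum one. Put

$$\sigma=\sum_a\lambda_a^2,\qquad\phi=\frac1{r\sigma}\in(0,1],\qquad z_a=\frac{\lambda_a}\sigma .$$

For a bounded non-decreasing $\zeta\ge0$ on $[0,1]$, set

$$G(q)=\int_q^1\zeta(t)\,dt,\qquad D(q)=L+\int_q^1t\zeta(t)\,dt.\tag{3.4}$$

For $\zeta=\zeta_*$ this is the function $D$ of Lemma 3.1, and $L+G=g$. Define

$$\mathcal P(\zeta,\lambda,\mu)=\phi\sum_a\int_0^1\frac{\lambda_a\,dq}{L+z_aG}-\alpha\int_0^1\frac{q\,dq}{D}-\frac{\phi\mu^2}{4D(0)}.$$

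We shall see that a negative value of $\mathcal P$ excludes solutions of $\mathcal A(X)=b$ with spectrum $\lambda$ when $|b|=\mu$. The next lemma shows that one choice of $\zeta$ serves for every spectrum.

**Lemma 3.3.** *For all $r$, $\lambda$ and $\mu$,*

$$-\mathcal P(\zeta_*,\lambda,\mu)\ \ge\ \Gamma(\phi,\mu):=\phi\,\frac{\mu^2-\rho^2}{2\rho}+\frac{L\kappa}2(1-\phi)^2 .$$

*Proof.* We have $\sum\lambda_az_a=1$ and $\sum\lambda_a/z_a=1/\phi$. For $z>0$,

$$\frac1{L+zG}=\frac1g-\frac{G}{g^2}(z-1)+\frac G{g^2}\,\frac{(z-1)^2}{z}\Big(1-\frac L{L+zG}\Big).$$

Also $L+zG\le1+z$, because $g\le1$. Average with weights $\lambda_a$ and integrate, using (3.2):

$$\sum_a\int_0^1\frac{\lambda_a\,dq}{L+z_aG}\le\frac\rho2+\frac\kappa\phi-L\kappa\sum_a\lambda_a\frac{(1-z_a)^2}{z_a(1+z_a)}.$$

By the Cauchy–Schwarz inequality the last sum is at least

$$\frac{\big(\sum\lambda_a(1-z_a)/z_a\big)^2}{\sum\lambda_a(1+z_a)/z_a}=\frac{(1/\phi-1)^2}{1/\phi+1}\ge\frac{(1-\phi)^2}{2\phi}.$$

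Substitution in the definition of $\mathcal P$ completes the proof. □

## 4. Matrices with a Prescribed Spectrum

In this section the residual $|\mathcal A(X)-b|$ is bounded over a finite set of matrices with a common spectrum. Here and in Section 5 we use only Assumption 2.2(i) and $m/N\to\alpha\in(0,1)$, so any $r\le n$ is allowed.

Let $0=q_0<\dots<q_\ell=1$ and $0<y_0<\dots<y_{\ell-1}<1$, and let $y(q)=y_j$ on $[q_j,q_{j+1})$. The *Ruelle cascade* with parameter $y$ is a random probability vector $(v_\nu)$ indexed by the leaves $\nu\in\mathbb N^\ell$ of a tree. Put $q(\nu,\nu')=q_j$ when the longest common prefix of $\nu$ and $\nu'$ has length $j$. We use two facts from Chapters 2 and 3 of Panchenko (2013).

**(F1)** Give the edges independent marks, identically distributed at each depth and independent of $v$. Let $\Phi_\nu$ be a fixed function $\Phi^{(\ell)}$ of the marks on the path to $\nu$, with $\mathbb Ee^{\Phi_\nu}<\infty$. Define $\Phi^{(j)}=y_j^{-1}\log\mathbb E_{j+1}\exp(y_j\Phi^{(j+1)})$, where $\mathbb E_{j+1}$ averages the mark at depth $j+1$. Then $\log\sum v_\nu e^{\Phi_\nu}$ has mean $\Phi^{(0)}$, and its variance is bounded by a constant depending only on $y$. (For the unnormalized weights $\tilde v$, the sums $\sum\tilde v_\nu e^{\Phi_\nu}$ and $e^{\Phi^{(0)}}\sum\tilde v_\nu$ have the same law, and $\log\sum\tilde v_\nu$ is square integrable.)

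**(F2)** Let $(T_{il})_{i,l\ge1}$ be a random positive semidefinite array with entries in $[0,1]$ and unit diagonal, whose law is invariant under finite permutations of the indices. Suppose that the Ghirlanda–Guerra identities

$$l\,\mathbb E[\psi T_{1,l+1}^j]=\mathbb E\psi\;\mathbb ET_{12}^j+\sum_{i=2}^l\mathbb E[\psi T_{1i}^j]\tag{4.1}$$

hold for all $j,l\ge1$ and all continuous functions $\psi$ of the leading $l\times l$ block. Take any sequence of cascades whose parameters converge almost everywhere to the distribution function of $T_{12}$, and sample leaves $\nu^1,\nu^2,\dots$ independently from $v$. Then the arrays $(q(\nu^i,\nu^l))$ converge in law to $T$.

For continuous non-decreasing $p$ with $p(0)=0$, a *$p$-field* is a centred Gaussian family $(\eta_\nu)$ with covariance $p(q(\nu,\nu'))$. Gaussian integration in (F1) gives

$$\mathbb E\log\sum_\nu v_\nu e^{\eta_\nu}=\frac12\int_0^1y\,dp,\tag{4.2}$$

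$$\mathbb E\log\sum_\nu v_\nu\exp\frac{(\eta_\nu-h_0)^2}{2w(1)}=\frac{h_0^2}{2w(0)}+\frac12\int_0^1\frac{dp}w .\tag{4.3}$$

Here $w(q)=w(1)-\int_q^1y\,dp$ may have either sign but must not vanish. (For $w>0$, truncate the exponent and use monotone convergence.) If the exponent is a sum over independent fields, the right-hand sides add.

**Proposition 4.1.** *Fix $B<\infty$, a positive non-decreasing step function $\zeta$ and a number $\beta>\max\zeta$. Let $|b|\le B$, and let $\Sigma\subset\mathcal D_r$ be a finite set of matrices whose non-zero eigenvalues are $\lambda_1,\dots,\lambda_r$. Put*

$$Z=\sum_{X\in\Sigma}\exp\Big(-\frac{N\beta^2\phi}4|\mathcal A(X)-b|^2\Big).$$

*Then, uniformly in the deterministic choices of $b$, $\lambda$ and $\Sigma$,*

$$\frac1N\mathbb E\log Z\le\frac{\log|\Sigma|}N+\frac\beta2\mathcal P(\zeta,\lambda,|b|)+\frac{B^2+2}{16L^2}+o(1).$$

*Proof.* The law of $\mathcal A$ is invariant under orthogonal transformations of $\mathbb R^m$, so we may assume that the entries of $b$ are equal and non-negative. The processes $h_i(X)=\sqrt{n/(2\sigma)}\operatorname{tr}(A_iX)$ are independent, with covariance

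$$T(X,X')=\operatorname{tr}(XX')/\sigma\in[0,1],\qquad T(X,X)=1 .$$

We have $Z=\sum_X\prod_{i\le m}f(h_i(X))$, where

$$f(h)=e^{-\beta^2(h-h_0)^2/2},\qquad h_0=|b|\sqrt{N\phi/(2m)}.$$

Fix a spectral decomposition $X=\sum\lambda_ax_ax_a^T$ of each $X\in\Sigma$. Put $\pi_a=\lambda_a^2/\sigma$ and $R(X,X')=\sum\pi_ax_a^Tx_a'$. Then $R(X,X)=1$ and

$$R^2\le\sum_a\pi_a(x_a^Tx_a')^2\le T.\tag{4.4}$$

With $D$ as in (3.4), define

$$\Theta=\frac{\phi|b|^2}{4D(0)}+\frac mN\int_0^1\frac{q\,dq}D,\qquad S(q)=\frac{\phi|b|^2}{4D(0)^2}+\frac mN\int_0^q\frac{t\,dt}{D^2},$$

$$p(q)=qS(q),\qquad\xi(q)=N\beta^2\int_0^qp(t)\,dt,\qquad\theta(q)=q\xi'(q)-\xi(q).$$

The function $\xi$ is increasing and convex, and $S(1)\le(B^2+2)/(4L^2)$ for large $n$.

*Step 1: interpolation.* Take the cascade with parameter $\zeta/\beta$. Let $\eta^1_\nu,\dots,\eta^r_\nu\in\mathbb R^n$ have coordinates that are $\xi'$-fields, and let $\eta_\nu$ be a $\theta$-field. Let $H_j$, $j\ge1$, be centred Gaussian processes on $\Sigma$ with covariance $T^j$. Let $M_u$ be Poisson with mean $mu$, and extend $(h_i)$ to an infinite sequence of copies. All these objects are independent. For $a_j=2^{-j}N^{1/3}$, parameters $t_j\in[0,3]$ and $u\in[0,1]$, set

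$$Z_u=\sum_{\nu,X}v_\nu\prod_{i\le M_u}f(h_i(X))\,\exp\Big(\sqrt{1-u}\sum_a\sqrt{\pi_a}\,x_a^T\eta^a_\nu+\sqrt u\,\eta_\nu+\sum_ja_jt_jH_j(X)\Big).$$

Let $F(u)=\mathbb E\log Z_u$. Write $\langle\cdot\rangle$ for the average over independent samples $(\nu^l,X^l)$ drawn with probabilities proportional to the summands. Subscripts indicate the samples at which $T$, $R$ and $q$ are evaluated.

Let $h$ be a fresh copy of $h_1$. Differentiating the Poisson law and applying Gaussian integration by parts gives

$$F'(u)=m\,\mathbb E\log\langle f(h)\rangle-\tfrac12\mathbb E\big\langle\xi(1)-R_{12}\xi'(q_{12})+\theta(q_{12})\big\rangle .$$

By (4.4) and convexity, $R\xi'(q)-\theta(q)\le\xi(\sqrt T)$. Hence

$$F'(u)\le m\,\mathbb E\log\langle f(h)\rangle-\tfrac12\mathbb E\big\langle\xi(1)-\xi(\sqrt{T_{12}})\big\rangle\le0.\tag{4.5}$$

For any probability measure $\langle\cdot\rangle$ independent of $h$, Jensen's inequality gives

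$$\mathbb E\log^2\langle f(h)\rangle\le\tfrac14\beta^4\,\mathbb E(h-h_0)^4=O(1).\tag{4.6}$$

*Step 2: the identities (4.1).* This is the standard perturbation argument. Split the randomness into three independent groups: the cascade with its fields, the constraints, and the $H_j$. Given the other two groups, the variance of $\log Z_u$ due to the first is $O(1)$ by (F1). That due to the second is $O(m)$ by the Poisson Poincaré inequality and (4.6). That due to the third is $O(N^{2/3})$ by the Gaussian Poincaré inequality. The Efron–Stein inequality gives $\operatorname{Var}\log Z_u=O(N)$.

Fix $j$. The function $\log Z_u$ is convex in $t_j$, with first derivative $a_j\langle H_j\rangle$ and second derivative $a_j^2\langle(H_j-\langle H_j\rangle)^2\rangle$. By integration by parts, the mean of the first derivative lies in $[0,3a_j^2]$. Therefore

$$\int_1^2\mathbb E\langle(H_j-\langle H_j\rangle)^2\rangle\,dt_j\le3 .$$

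Bounding the derivative of a convex function by difference quotients of step $\delta\le1$ gives

$$\int_1^2a_j\,\mathbb E\big|\langle H_j\rangle-\mathbb E\langle H_j\rangle\big|\,dt_j=O(\sqrt N/\delta+a_j^2\delta).$$

Take $\delta=N^{-1/12}$. Then $d_j=a_j^{-1}\mathbb E\langle|H_j-\mathbb E\langle H_j\rangle|\rangle$ has average $O(N^{-1/12})$ over $t_j\in[1,2]$.

Integration by parts also shows that the two sides of (4.1), computed under $\mathbb E\langle\cdot\rangle$, differ by

$$(a_jt_j)^{-1}\big|\mathbb E\langle\psi H_j(X^1)\rangle-\mathbb E\langle\psi\rangle\,\mathbb E\langle H_j\rangle\big|\le d_j\sup|\psi|$$

when $t_j\ge1$. Choose the $t_j$ independently and uniformly in $[1,2]$. Outside a set of $(u,t_1,t_2,\dots)$ of measure $o(1)$ we then have $\sum_j2^{-j}\min(1,d_j)=o(1)$. Along any sequence of such parameters, every subsequential limit of the array $T$ satisfies (4.1).

*Step 3: the cost of one constraint.* Take such a sequence, and pass to a subsequence along which $h_0$ and the law of $T$ converge. Let $y$ now denote the distribution function of the limiting $T_{12}$. In the expansion

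$$\mathbb E\log\langle f(h)\rangle=-\sum_{l\ge1}\frac1l\,\mathbb E\langle1-f(h)\rangle^l,$$

the $l$th term is the mean of a continuous function of $h_0$ and the leading $l\times l$ block of $T$. The tail after $l$ terms is at most $\mathbb E[(1-\langle f\rangle)^l|\log\langle f\rangle|]$ in absolute value. By (4.6) it tends to zero uniformly, both for our measures and for cascades.

By (F2), the limit can therefore be computed on cascades. Apply (4.3) to the field with covariance $q(\nu,\nu')$, taking $w(1)=-\beta^{-2}$. With $W(q)=\beta^{-2}+\int_{q^2}^1y(t)\,dt$ this gives

$$m\,\mathbb E\log\langle f(h)\rangle=-\frac{N\phi|b|^2}{4W(0)}-m\int_0^1\frac{q\,dq}W+o(N).$$

Now use $1/W\ge\beta/D-\beta^2W/(4D^2)$. Up to $o(N)$, the right-hand side is at most

$$-N\beta\Theta+\frac{N\beta^2}4\Big(W(0)S(0)+\int_0^1WS'dq\Big)=-N\beta\Theta+\frac N4S(1)+\frac12\int_0^1\xi'(q)y(q^2)\,dq .$$

The last integral equals $\mathbb E\langle\xi(1)-\xi(\sqrt{T_{12}})\rangle+o(N)$, so it cancels in (4.5).

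The subsequence was arbitrary, and $F'\le0$ on the exceptional set of Step 2. After averaging over the $t_j$ we obtain

$$F(1)-F(0)\le-N\beta\Theta+\tfrac14NS(1)+o(N).\tag{4.7}$$

The error is uniform because $b$, $\lambda$ and $\Sigma$ may vary arbitrarily along the sequence.

*Step 4: the endpoints.* Deleting the $H_j$ changes $F$ by $O(N^{2/3})$. Replacing $M_1$ by $m$ changes $F(1)$ by $O(\sqrt m)$, by (4.6). Put

$$p_a=r\pi_ap,\qquad g_a=\frac L{z_a}+G,\qquad w_a(q)=\frac1{g_a(0)}+\int_0^q\zeta\,dp_a .$$

Formula (4.2) gives

$$F(1)=\mathbb E\log Z+\frac{n\beta}2\sum_a\int_0^1q\,dw_a+o(N).$$

At $u=0$ use the inequality

$$\sqrt{\pi_a}\,x_a^T\eta^a_\nu\le\frac{n\beta w_a(1)}2+\frac{\pi_a|\eta^a_\nu|^2}{2n\beta w_a(1)}$$

and apply (4.3) to each coordinate, with $w=n\beta w_a$. The result is

$$F(0)\le\log|\Sigma|+\frac{n\beta}2\sum_a\Big(w_a(1)+\int_0^1\frac{dp_a}{w_a}\Big)+o(N).$$

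Note that $w_a(1)-\int q\,dw_a=\int w_a\,dq$. We claim that

$$\int_0^1w_a\,dq+\int_0^1\frac{dp_a}{w_a}\le\int_0^1\frac{dq}{g_a}+\int_0^1g_a\,dp_a.\tag{4.8}$$

Let $\Upsilon=w_ag_a-1-\log(w_ag_a)$. The right side of (4.8) minus the left side is

$$\int_0^1(w_ag_a-1)\Big(\frac{dp_a}{w_a}-\frac{dq}{g_a}\Big)=\int_0^1\frac{d\Upsilon}\zeta .$$

This is non-negative by summation by parts, since $\Upsilon\ge0$, $\Upsilon(0)=0$ and $1/\zeta$ is positive and non-increasing.

Finally, $r^{-1}\sum_a\int dq/g_a=\mathcal P+\Theta+o(1)$. Since $\sum\pi_ag_a=L+G$, integration by parts gives

$$\frac1r\sum_a\int_0^1g_a\,dp_a=D(1)S(1)-\int_0^1D'S\,dq=D(0)S(0)+\int_0^1DS'\,dq=\Theta .$$

Insert these expressions in (4.7). The terms in $\Theta$ cancel, and the proposition follows. □

## 5. The Geometry of the Feasible Sets

In this section Proposition 4.1 is turned into a statement about all of $\mathcal D_r$. We use Lemma 3.1 of Candès and Plan (2011): the $n\times n$ matrices of rank at most $r$ and unit Frobenius norm have a $\delta$-net of size at most $(9/\delta)^{(2n+1)r}$. We also use Gaussian concentration. In a Frobenius-orthonormal basis of the symmetric matrices, the coordinates of the $A_i$ are independent with variance $2/n$.

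**Lemma 5.1.** *There is an absolute constant $K\ge3$ such that, w.h.p.,*

$$|\mathcal A(Y)|\le K\sqrt r\,\|Y\|_F,\qquad\|A(\omega)\|_F\le K\sqrt n\,|\omega|,\qquad\Big(\sum_i|A_ix|^2\Big)^{1/2}\le K\sqrt N\,|x|$$

*for all $Y\in\mathbb R^{n\times n}$ of rank at most $2r$, all $\omega\in\mathbb R^m$ and all $x\in\mathbb R^n$.*

*Proof.* For a fixed unit argument and large $n$, the three left-hand sides have means at most $\sqrt{2r}$, $\sqrt{2n}$ and $\sqrt{2N}$. Each exceeds its mean by $u\sqrt r$ with probability at most $e^{-u^2N/4}$. Take a union bound over $1/4$-nets, which have size $e^{O(N)}$, and extend by linearity. In the first case, split the difference between a matrix and its net point into two orthogonal pieces of rank at most $2r$. □

For $X\in\mathcal D_r$ put $\phi(X)=1/(r\operatorname{tr}X^2)$.

**Theorem 5.2.** *Let Assumption 2.2(i) hold, with $1\le r\le n$ and $m/(nr)\to\alpha\in(0,1)$. For all $B,\eta>0$ there is $\varepsilon>0$ with the following property. If $b$ is deterministic and $|b|\le B$, then w.h.p. every $X\in\mathcal D_r$ with $|\mathcal A(X)-b|<\varepsilon$ satisfies $\Gamma(\phi(X),|b|)\le\eta$.*

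*Proof.* Call a spectrum $\lambda$ with $r$ positive entries *bad* if $\Gamma(\phi,|b|)>\eta$. Choose a positive non-decreasing step function $\zeta\ge\zeta_*$ that is uniformly close to $\zeta_*$. Replacing $\zeta_*$ by $\zeta$ decreases the first term of $\mathcal P$ and changes the other two by a uniformly small amount. By Lemma 3.3 we may assume that $\mathcal P(\zeta,\lambda,|b|)\le-\eta/2$ for every bad $\lambda$.

Write $\hat X=X/\|X\|_F$, and observe that

$$\sqrt{\phi(X)}\,(\mathcal A(X)-b)=r^{-1/2}\mathcal A(\hat X)-\sqrt{\phi(X)}\,b.\tag{5.1}$$

Let $\beta$ be a large constant. Select $e^{O(r)}$ bad spectra whose vectors $(\lambda/|\lambda|,\sqrt\phi)$ form a $1/\beta$-net of all such vectors for bad spectra. For each selected $\lambda$, choose a set $\Sigma_\lambda$ of at most $(18\beta)^{3N}$ matrices with that spectrum, whose normalizations $\hat X$ form a $1/\beta$-net of all normalized matrices with that spectrum.

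Let $M_\lambda$ be the least norm of (5.1) on $\Sigma_\lambda$. Since $\log Z\ge-N\beta^2M_\lambda^2/4$, Proposition 4.1 gives

$$\frac{\beta^2}4\,\mathbb EM_\lambda^2\ge\frac{\beta\eta}4-3\log(18\beta)-\frac{B^2+2}{16L^2}-o(1).$$

For $\beta$ large enough, $\mathbb EM_\lambda^2\ge\eta/(2\beta)$ for all large $n$.

The variable $M_\lambda$ is a $\sqrt{2/N}$-Lipschitz function of standard Gaussians. It is therefore at least $\frac12\sqrt{\eta/\beta}$ except with probability exponentially small in $N$. Since $r=o(N)$, w.h.p. this holds for all selected spectra at once.

By Lemma 5.1, for any $X$ with bad spectrum the vector (5.1) is within $(2K+B)/\beta$ of its value at a point of some $\Sigma_\lambda$. For $\beta$ large its norm is thus at least $\varepsilon:=\frac14\sqrt{\eta/\beta}$. As $\phi\le1$, we get $|\mathcal A(X)-b|\ge\varepsilon$. Matrices of rank less than $r$ follow by continuity. □

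## 6. Solution Method

In this section we solve $\mathcal A(X)=b$ with $X=UU^T$, letting the factor $U$ grow from zero to unit norm. We identify $\mathbb R^{n\times r}$ with $\mathbb R^N$. From here on, angle brackets denote inner products.

**Theorem 6.1.** *Let Assumption 2.2(i) and (ii) hold, and let $b$ be deterministic with $\limsup|b|<\rho$. There is a randomized algorithm, of polynomial expected cost per iteration, whose iterates converge w.h.p. to a matrix $U\in\mathbb R^{n\times r}$ with $\|U\|_F=1$ and $\mathcal A(UU^T)=b$. Convergence is linear, with constants independent of $n$.*

Call $U$ *flat* if $U^TU=I/r$. For a unit vector $\omega\in\mathbb R^m$, clip the eigenvalues of $A(\omega)$ to $[-3,3]$, and let $W_\omega$ be left multiplication by the resulting matrix on $\mathbb R^{n\times r}$. Define

$$J_UV=\mathcal A(UV^T),\qquad Y_U=\min(J_U^TJ_U,K^2),$$

where the minimum is applied to eigenvalues. On the event of Lemma 5.1, $Y_U=J_U^TJ_U$ for every flat $U$.

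Let $\mathcal E(U,\omega)$ be the space of matrices whose columns are orthogonal both to the columns of $U$ and to the eigenvectors of $A(\omega)$ with eigenvalues outside $[-3,3]$. Then

$$\langle V,W_\omega V\rangle=\langle\omega,\mathcal A(VV^T)\rangle\qquad\text{for }V\in\mathcal E(U,\omega).\tag{6.1}$$

A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Applied to the symmetric dilation of $J_U$, this shows that $Y_U$ is an $O(1)$-Lipschitz function of $J_U$. On the event of Lemma 5.1 it follows that

$$\|W_\omega-W_{\omega'}\|_F\le C\sqrt N|\omega-\omega'|,\qquad\|Y_U-Y_{U'}\|_F\le C\sqrt N\|U-U'\|_F.\tag{6.2}$$

Here and below $C$ denotes constants independent of $n$.

Let $\mathbf w$ and $\mathbf y$ be freely independent with respect to a trace $\tau$, with $\mathbf w$ standard semicircular and $\mathbf y$ free Poisson of rate $\alpha$. Their $R$-transforms are $u$ and $\alpha/(1-u)$. The law of $\mathbf y$ has mass $1-\alpha$ at zero, and the rest lies in $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. For $B\in\mathbb R^{r\times r}$ write $R_BV=VB$.

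**Lemma 6.2.** *For every polynomial $\Psi$ in two non-commuting variables,*

$$\sup\Big|\frac1N\operatorname{tr}\big(R_B\Psi(W_\omega,Y_U)\big)-\frac{\operatorname{tr}B}r\,\tau\big(\Psi(\mathbf w,\mathbf y)\big)\Big|\to0$$

*in probability. The supremum is over unit $\omega$, flat $U$ and $\|B\|_F^2\le r$.*

*Proof.* First fix $\omega$, $U$ and $B$. Since $\|R_B\|_F\le\sqrt N$, the normalized trace is $C/\sqrt N$-Lipschitz in $(W_\omega,Y_U)$. This pair is $C\sqrt r$-Lipschitz in $(A_i)$. The normalized trace therefore deviates from its mean by $\delta$ with probability at most $2e^{-\delta^2n^2/C}$.

The parameters $(\omega,U,B/\sqrt r)$ have a $\delta$-net of size $(C/\delta)^{3N}$. This is $e^{o(n^2)}$ because $r=o(n)$. By (6.2), it remains only to compute the mean.

Given $O'\in O(r)$, choose $O\in O(n)$ with $OUO'=U$. Replacing each $A_i$ by $OA_iO^T$ conjugates both $W_\omega$ and $Y_U$ by the map $V\mapsto OVO'$. The mean is thus a linear function of $B$ that is invariant under orthogonal conjugation. It is a multiple of $\operatorname{tr}B$, so we may take $B=I$. By invariance the mean does not depend on $U$ or $\omega$.

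Compress $A(\omega)$ to the orthogonal complement of the columns of $U$, and restrict $J_U$ to $\{V\mid U^TV=0\}$. This changes $W_\omega$ and $Y_U$ by $o(N)$ in expected squared Frobenius norm. The two new matrices are independent. One is a Gaussian symmetric block. The other has independent centred Gaussian entries of variance $1/N$, so its Gram matrix is orthogonally invariant.

Independent bounded matrices with limiting spectral laws are asymptotically free when one of them is orthogonally invariant (Collins and Śniady, 2006). The Wigner and Marchenko–Pastur laws now identify the limit. □

From now on we condition on data for which Lemma 5.1 holds and the errors in Lemma 6.2 are $o(1)$. The spectral law of $W_\omega$ converges to the semicircle uniformly in $\omega$. Hence only $o(n)$ eigenvalues are clipped, and $\mathcal E(U,\omega)$ has codimension $o(N)$ uniformly in $U$ and $\omega$. Below, $\Xi$ denotes a fresh standard Gaussian $n\times r$ matrix.

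**Lemma 6.3.** *Fix $\varepsilon>0$ and $E<\infty$. Given flat $U$, unit $\omega$ and $(t,e)\in[0,1]\times[0,E]$, put $H=\sqrt e\,W_\omega-2tY_U$. One can sample at polynomial cost a flat $V\in\mathcal E(U,\omega)$ such that*

$$\langle V,HV\rangle\ge\Lambda(t,e)-\varepsilon$$

*with probability $1-o(1)$, uniformly in $U,\omega,t,e$.*

*Proof.* Let $\mathbf h=\sqrt e\,\mathbf w-2t\mathbf y$. By additivity of the $R$-transform, its Cauchy transform $u(z)$ satisfies

$$z=\frac1u+eu-\frac{2\alpha t}{1+2tu}$$

for large $z$. By analyticity the identity persists for all $z$ above the spectrum, where $u(z)>0$. The top of the spectrum of $\mathbf h$ is therefore at least $\Lambda(t,e)$.

Let $C_0=3\sqrt E+2K^2+1$ and $m_d=\tau((\mathbf h+C_0)^{2d})\ge1$. The ratio $\tau(\mathbf h(\mathbf h+C_0)^{2d})/m_d$ is continuous in $(t,e)$, is non-decreasing in $d$, and tends to the top of the spectrum. The open sets on which it exceeds $\Lambda-\varepsilon/2$ thus increase with $d$ and cover $[0,1]\times[0,E]$. By compactness, one $d$ works for all $(t,e)$.

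Put $V_0=(H+C_0)^d\,\Xi$. Let $V_1$ be its orthogonal projection onto $\mathcal E(U,\omega)$, which has full column rank almost surely. Set

$$V=r^{-1/2}V_1(V_1^TV_1)^{-1/2}.$$

This matrix lies in $\mathcal E(U,\omega)$. It is the flat matrix nearest to any positive multiple of $V_1$.

Taking the supremum over $B$ in Lemma 6.2 gives $\|\mathbb EV_0^TV_0/n-m_dI\|_F^2=o(r)$. Each entry of $V_0^TV_0$ has variance $O(n)$, since $V_0$ has bounded covariance. Hence

$$\mathbb E\|V_0^TV_0/n-m_dI\|_F^2=o(r)+O(r^2/n)=o(r).$$

The singular values $s_a$ of $\hat V=V_0/\sqrt{m_dN}$ therefore satisfy

$$\sum_a(s_a-r^{-1/2})^2\le\frac1r\sum_a(rs_a^2-1)^2\to0$$

in probability. Also $\mathbb E\|V_0-V_1\|_F^2=o(N)$. It follows that $\|V-\hat V\|_F\to0$ in probability.

Finally, $\langle\hat V,H\hat V\rangle$ has variance $O(1/N)$, and by Lemma 6.2 its mean is the above ratio plus $o(1)$. Since $\|H\|\le C_0$, the claim follows. □

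The next lemma supplies the steps that give exact feasibility.

**Lemma 6.4.** *There are constants $\delta_0>0$ and $0<c_1\le C_1$, depending only on $\alpha$, with the following property for large $n$. Let $U$ be within Frobenius distance $\delta_0$ of a flat matrix, and let $|\omega|=1$. One can sample at polynomial cost a matrix $V$ that satisfies, with probability at least $1/2$,*

$$\|V\|_F=1,\quad U^TV=0,\quad\mathcal A(UV^T)=0,\quad\langle\omega,\mathcal A(VV^T)\rangle\ge c_1,\quad|\mathcal A(VV^T)|\le C_1 .$$

*Proof.* Let $\bar U$ be the nearby flat matrix. Let $Q$ be the orthogonal projector onto $\mathcal E(U,\omega)\cap\ker J_U$, so that $\operatorname{tr}Q\ge(1-\alpha-o(1))N$. Put $\psi(x)=(1-x/(1-\sqrt\alpha)^2)_+$. Then $\psi(\mathbf y)$ is a projection of trace $1-\alpha$. By polynomial approximation, Lemma 6.2 applies to products involving $\psi(Y_{\bar U})$.

We have $0\le\psi(Y_U)-Q\le I$. With (6.2) this gives

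$$\|\psi(Y_U)-Q\|_F^2\le\operatorname{tr}\psi(Y_U)-\operatorname{tr}Q\le(C\delta_0+o(1))N .$$

By (6.2) again, the same bound holds for $\|\psi(Y_{\bar U})-Q\|_F^2$. Let $M=QW_\omega Q$. By freeness, $\operatorname{tr}M/N$ and $\operatorname{tr}M^2/N$ are within $C\sqrt{\delta_0}+o(1)$ of $0$ and $(1-\alpha)^2$, respectively.

Put $V_0=(Q+M/3)\Xi$ and $V=V_0/\|V_0\|_F$. The first three properties hold by construction. Since $\|M\|\le3$, for small $\delta_0$ we have

$$\mathbb E\langle V_0,W_\omega V_0\rangle=\operatorname{tr}\big(M+\tfrac23M^2+\tfrac19M^3\big)\ge\operatorname{tr}M+\tfrac13\operatorname{tr}M^2\ge\tfrac14(1-\alpha)^2N .$$

The variance is $O(N)$. With probability $1-o(1)$, therefore,

$$\tfrac15(1-\alpha)^2N\le\langle V_0,W_\omega V_0\rangle\le3\|V_0\|_F^2\le15N .$$

Together with (6.1), this gives the fourth property.

The covariance of $V_0$ is bounded, so $\mathbb E\|V_0^TV_0\|_F^2=O(n^2r)$. By Markov's inequality, $\|VV^T\|_F\le C/\sqrt r$ with probability at least $3/4$. Lemma 5.1 gives the fifth property. □

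*Proof of Theorem 6.1.* Put $\vartheta=c_1^2/(4C_1^2)$. Choose $d_0>0$ so small that $d_0+2\sqrt{d_0/\vartheta}\le\delta_0$ and $t_*:=1-d_0$ satisfies $t_*\rho>\limsup|b|$. At each iterate write

$$b-\mathcal A(UU^T)=\sqrt e\,\omega,\qquad|\omega|=1,$$

with $\omega$ arbitrary if $e=0$.

*First stage.* Start at $U_0=0$. Fix a small step $\delta$ such that $t_*/\delta$ is an integer, and put $t_j=j\delta$. We maintain $U_j=\sqrt{t_j}\,\bar U_j$ with $\bar U_j$ flat, so that $e_j\le(2+K)^2$. Take $V$ from Lemma 6.3, applied to $(\bar U_j,\omega_j,t_j,e_j)$. Set

$$U_{j+1}=U_j\pm\sqrt\delta\,V,$$

choosing the sign that gives the smaller residual. Then $U_{j+1}^TU_{j+1}=t_{j+1}I/r$, as required. Averaging over the two signs and using (6.1) gives

$$\begin{aligned}e_{j+1}&\le|\sqrt{e_j}\,\omega_j-\delta\mathcal A(VV^T)|^2+4\delta|\mathcal A(U_jV^T)|^2\\&=e_j-2\delta\langle V,HV\rangle+\delta^2|\mathcal A(VV^T)|^2\\&\le e_j-2\delta\Lambda(t_j,e_j)+2\delta\varepsilon+K^2\delta^2 .\end{aligned}$$

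The number of steps is fixed, so w.h.p. this holds at every step.

By Lemma 3.2 and homogeneity, $\bar e(t)=t_*^2e_*(t/t_*)$ is a smooth solution of $\bar e'=-2\Lambda(t,\bar e)$. It has $\bar e(0)>e_0$ for large $n$, and $\bar e(t_*)=0$. Let $\Delta_j=e_j-\bar e(t_j)$. Use the monotonicity of $\Lambda$ when $\Delta_j\ge0$, and use $\Lambda\ge0$ when $\Delta_j<0$. In both cases

$$\Delta_{j+1}\le\max(\Delta_j,C\delta)+2\delta\varepsilon+C\delta^2 .$$

At time $t_*$ we thus have $e\le2\varepsilon+C\delta$. Choose $\varepsilon$ and $\delta$ so that $\sqrt e\le c_1d_0/2$.

*Second stage.* Write $d=1-\|U\|_F^2$, which initially equals $d_0$. Sample $V$ as in Lemma 6.4 until all five properties hold, which takes at most two trials on average. Replace $U$ by $U+\sqrt{\vartheta d}\,V$. The new values satisfy

$$d_+=(1-\vartheta)d,\qquad e_+\le e-2c_1\vartheta d\sqrt e+C_1^2\vartheta^2d^2 .$$

The last expression is convex in $\sqrt e$. By the choice of $\vartheta$, it is at most $(c_1d_+/2)^2$ at both $\sqrt e=0$ and $\sqrt e=c_1d/2$. The inequality $\sqrt e\le c_1d/2$ is therefore preserved.

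The step lengths decrease geometrically and sum to at most $2\sqrt{d_0/\vartheta}$. The iterates thus stay within $\delta_0$ of a flat matrix, and Lemma 6.4 continues to apply. They converge linearly to a limit with $d=e=0$. □

## 7. Proofs of the Main Results

In this section the cost is treated as one more equation.

*Proof of Theorem 2.3.* Apply Theorems 5.2 and 6.1 to the $m+1$ matrices $A_0,\dots,A_m$, with $b=(v,c)$.

W.h.p. $\|A_0\|\le3$, so all costs lie in $[-3,3]$. Apply Theorem 5.2 on a sufficiently fine finite grid of values $v$ in this interval. For each $\eta>0$ we find that, w.h.p., every feasible $X$ satisfies

$$\phi(X)\,\frac{v^2+\gamma^2-\rho^2}{2\rho}+\frac{L\kappa}2(1-\phi(X))^2\le\eta,\qquad v=\operatorname{tr}(A_0X).\tag{7.1}$$

If $v^2+\gamma^2-\rho^2\ge\delta>0$, the left-hand side is at least $\min(\delta/(4\rho),L\kappa/8)$. This contradicts (7.1) for small $\eta$. Hence the problem is infeasible w.h.p. when $\gamma>\rho$, and its value is at least $v_*-o(1)$ when $\gamma<\rho$.

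For fixed $v\in(v_*,0)$ we have $\lim|(v,c)|<\rho$, so Theorem 6.1 produces a feasible matrix of cost $v$. This proves (i) and (ii).

If $v\le v_*+\varepsilon$, the first term of (7.1) is at least $-C\varepsilon$. Thus $\phi(X)$ is as close to one as we wish when $\varepsilon$ and $\eta$ are small. Let $\Pi$ be a rank $r$ orthogonal projector whose range contains that of $X$. Then $\|rX-\Pi\|_F^2=r(1/\phi(X)-1)$, which proves (iii). □

*Proof of Corollary 2.4.* Apply Theorem 2.3 with rank $jr$ for a large fixed integer $j$. Since $\rho(\alpha/j)\to2$ as $j\to\infty$, this gives the upper bound on the value.

For the lower bound, the matrix $\frac12\big(A(c)-\sqrt{4-|c|^2}\,A_0\big)$ has the same law as $A_0$. Its largest eigenvalue is therefore $2+o(1)$ w.h.p. Pairing it with a feasible $X$ gives

$$|c|^2-\sqrt{4-|c|^2}\,\operatorname{tr}(A_0X)\le4+o(1),$$

which is the required bound. □

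*Proof of Corollary 2.5.* For fixed $\alpha\in(0,1)$, the rank $r=\lceil m/(n\alpha)\rceil$ satisfies Assumption 2.2(ii). If $\alpha<\alpha_*$, Theorem 6.1 finds a solution in $\mathcal D_r$ w.h.p. If $\alpha_*<\alpha<1$, Theorem 2.3 shows that w.h.p. there is none. When $\alpha_*=1$, the required bound $r_{\min}\ge m/n$ follows from Remark 2.6. Now let $\alpha\to\alpha_*$. □

## 8. Conclusion

For Gaussian data and $r=o(n)$, the chain of rank-constrained problems is described by the single function $\rho(m/nr)$. Strictly below the feasibility threshold, these non-convex problems can be solved efficiently to any fixed accuracy in the cost, although the semidefinite bound misses their value by a constant.

Several cases are not covered. The algorithm uses second-order information, and we make no claim about the penalized gradient flow of Orsi et al. (1999). We do not treat $\gamma=\rho$ or non-Gaussian data. For $r$ proportional to $n$, Theorem 5.2 still gives a one-sided bound, but the exact value is not determined here.

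## References

1. Barbier, J., Ko, J., and Rahman, A. (2024). A multiscale cavity method for sublinear-rank symmetric matrix factorization, arXiv:2403.07189.
2. Barvinok, A. (1995). Problems of distance geometry and convex properties of quadratic maps, Discrete & Computational Geometry 13:189–202.
3. Burer, S., and Monteiro, R. D. C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization, Mathematical Programming 95:329–357.
4. Burer, S., and Ye, Y. (2020). Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs, Mathematical Programming 181:1–17.
5. Candès, E. J., and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, IEEE Transactions on Information Theory 57:2342–2359.
6. Collins, B., and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group, Communications in Mathematical Physics 264:773–795.
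7. Crisanti, A., and Sommers, H.-J. (1992). The spherical $p$-spin interaction spin glass model: the statics, Zeitschrift für Physik B 87:341–354.
8. Franz, S., and Leone, M. (2003). Replica bounds for optimization problems and diluted spin systems, Journal of Statistical Physics 111:535–564.
9. Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model, Communications in Mathematical Physics 233:1–12.
10. Husson, J., and Ko, J. (2022). Spherical integrals of sublinear rank, arXiv:2208.03642.
11. Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. I. (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality, Proceedings of the Conference on Learning Theory.
12. Montanari, A., and Subag, E. (2023). Solving systems of random equations via first and second-order optimization algorithms, arXiv:2306.13326.
13. OpenAI (2026). The free energy of the spherical random perceptron, preprint, github.com/openai/math.
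14. Optimal rank and stability of random semidefinite programs, preprint, arXiv:2612.48601.
15. Orsi, R. J., Mahony, R. E., and Moore, J. B. (1999). A dynamical systems analysis of semidefinite programming with application to quadratic optimization with pure quadratic equality constraints, Applied Mathematics & Optimization 40:191–210.
16. Panchenko, D. (2013). The Sherrington–Kirkpatrick Model, Springer, New York.
17. Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Mathematics of Operations Research 23:339–358.
18. Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses, Communications on Pure and Applied Mathematics 74:1021–1044.
19. Talagrand, M. (2006). Free energy of the spherical mean field model, Probability Theory and Related Fields 134:339–382.
20. Urbani, P. (2023). A continuous constraint satisfaction problem for the rigidity transition in confluent tissues, Journal of Physics A 56:115003.
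21. Wang, A. L., and Kılınç-Karzan, F. (2020). A geometric view of SDP exactness in QCQPs and its applications, arXiv:2011.07155.
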